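# RECOVERY OF LATENT CAUSAL ORDER VIA HOMOLOGOUS SURROGATES TAKES $n^{\Theta(\log\Delta)}$ SAMPLES UNDER RANDOM EDGE WEIGHTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Homologous surrogates make causal relations among latent variables identifiable without pure children. The existing guarantee needs infinite data, and its algorithm passes estimation errors from each layer to the next. We determine how many samples the problem requires. We consider linear acyclic models with $n$ observed variables, in- and out-degrees at most $\Delta$, and no edges from observed to latent variables. The edge weights are independent, with bounded values and densities. The noises have bounded scales and moments and are quantitatively non-Gaussian. If each latent variable has one homologous surrogate and a second child, then $n^{O(\log\Delta)}$ samples and operations recover the latent variables and all their descendants with high probability. Under a stronger surrogate assumption and one condition on edges between observed variables, the same budget recovers the whole graph and its weights, up to the scale of each latent variable. No bound on depth or condition number and no faithfulness margin is assumed. For all large $\Delta\le n$, we prove that $n^{\Omega(\log\Delta)}$ samples are necessary on some graphs. In contrast, two pure children per latent variable make polynomially many samples sufficient for every $\Delta$.

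## 1 INTRODUCTION

Many scientific questions concern causal relations among quantities that are measured only indirectly. Methods that recover such relations usually require several pure children for each latent variable (Silva et al., 2006; Xie et al., 2020). Li et al. (2025) replace pure children by *homologous surrogates*, which may also respond to the ancestors of the variable they measure. In linear non-Gaussian models, one surrogate per latent variable determines the ancestral relations, and a stronger assumption determines every edge.

Those theorems concern the population distribution. Li et al. report that their method needs large samples and attribute this partly to errors that grow as it moves from roots to leaves. It is therefore unclear whether a deep graph without pure children can be learned at all. Assuming a well-conditioned mixing matrix would not answer the question. Even on a chain, with the weight distribution used in their experiments, total effects can be exponentially large or small.

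We show that under random weights the depth of the graph does not matter. An error can be amplified along a path only if many equations nearly cancel. Each latent variable appears in two equations assigned to it, its own and its surrogate's. Sustained cancellation therefore has to involve geometrically more variables at each stage, so it stops after $O(\log n)$ stages. Each stage costs a power of $\Delta$, and there are graphs on which this cost is unavoidable.

Our contributions are as follows.

- We prove a singular value bound and a row balancing theorem for random matrices with any prescribed sparsity pattern that has two disjoint matchings (Thm. 1). They make the sources and certain ranks estimable from finite samples (Thm. 2).
- Under random weights and quantitative noise conditions, we recover the latent causal order with $n^{O(\log\Delta)}$ samples and operations under the weaker assumption of Li et al. (Thm. 3). Their stronger assumption, with one condition on observed edges, gives all edges and weights (Thm. 4). For bounded degree, we also recover latent hierarchies that satisfy an expansion condition and a sparsity condition (Thm. 5).
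- We prove a matching lower bound for large $\Delta$ (Thm. 6). Two pure children per latent variable remove the factor $\log\Delta$ from the exponent (Prop. 1). Adversarial weights can make the sample size exponential (Prop. 2).

Related works are discussed in App. A, and all proofs are in App. C.

## 2 PRELIMINARY

Let $\mathcal G$ be a directed graph on $\mathbf V=\mathbf L\cup\mathbf O$, with $m$ latent variables, $n\ge2$ observed variables and $N=m+n$. Each variable has at most $\Delta$ parents and at most $\Delta$ children, where $\Delta\ge2$. We write $\mathrm{Pa},\mathrm{Ch},\mathrm{An},\mathrm{De}$ for parents, children, ancestors and descendants. A subscript $\mathbf L$ or $\mathbf O$ restricts these sets to latent or observed variables. The model is

$$W\mathbf V=\epsilon,\qquad W=I-A,$$

where $A_{ij}$ is the weight of the edge $j\to i$. Row $i$ of $W$ is supported on $\{i\}\cup\mathrm{Pa}(i)$, and column $j$ on $\{j\}\cup\mathrm{Ch}(j)$. We observe independent copies of $\mathbf O=M\epsilon$, where $M$ consists of the observed rows of $W^{-1}$.

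**Condition 1.** There are $\rho\ge2$ and an integer $q\ge9$ with the following properties.

1. The edge weights are independent. Each lies in $[-\rho,\rho]$ and has a density bounded by $\rho$.
2. The noises $\epsilon_i=s_iz_i$ are independent of each other and of the weights, and $s_i\in[1/\rho,\rho]$. Each $z_i$ has mean $0$, variance $1$ and $\mathbb E|z_i|^{2q}\le\rho^{2q}$. It has a cumulant of some order in $[9,q]$ whose modulus is at least $1/\rho$.

**Remark.** The graph is arbitrary, and the weights are drawn once. They may be small random perturbations of adversarial values. The weights used by Li et al., uniform on $[-2,-\frac12]\cup[\frac12,2]$, together with centered unit exponential noise, satisfy Cond. 1 with $\rho=8$ and $q=9$. By Marcinkiewicz's theorem, any fixed standardized non-Gaussian law with all moments qualifies for some $\rho$ and $q$.

For a failure probability $\delta\in(0,\frac12)$, put

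$$\Lambda=n^{\log(\Delta\rho)}/\delta .$$

The letter $C$ denotes constants that depend only on $q$. A task has *budget* $B$ if an algorithm that knows $\Delta,\rho,q,\delta$ solves it with $B$ samples and $B$ real arithmetic operations. It must succeed with probability at least $1-\delta$ over the weights, the samples and its own randomness. For fixed $\rho,q,\delta$, we have $\Lambda^C=n^{O(\log\Delta)}$. Latent variables are always recovered up to renaming.

The next definition and two assumptions are due to Li et al. (2025).

**Definition 1.** Let $O$ be an observed child of a latent variable $L$. It is a *homologous surrogate* of $L$ if it is childless, $\mathrm{An}_{\mathbf L}(O)=\mathrm{An}(L)\cup\{L\}$, and no observed ancestor of $O$ descends from $L$. It is a *generalized homologous surrogate* of $L$ if $\mathrm{Pa}_{\mathbf L}(O)\subseteq\mathrm{An}(L)\cup\{L\}$.

**Assumption 1.** $\mathcal G$ is acyclic and has no edge from $\mathbf O$ to $\mathbf L$. Each latent variable has a homologous surrogate and at least two children.

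**Assumption 2.** Asmp. 1 holds. Whenever $L'$ is an ancestor of a latent variable $L$, two generalized homologous surrogates of $L$ are not children of $L'$.

## 3 RANK TESTS FROM FINITE SAMPLES

**§ High-level Overview.** We first bound the singular values of submatrices of $W$. We then estimate all sources in one step. The later algorithms only ask for ranks of this single estimate, so no numerical error passes from one iteration to the next.

**Definition 2.** (Defect) A set $J$ of columns is *matched* into a set $R$ of rows if each $j\in J$ can be assigned one row in $R\cap(\{j\}\cup\mathrm{Ch}(j))$, with no row used twice. It is *doubly matched* if each $j$ can be assigned two such rows. The *term rank* of $W_{R,Y}$ is the size of the largest matched subset of $Y$. Its *defect* is the term rank minus the size of the largest doubly matched subset.

**Theorem 1.** *Suppose Cond. 1(1) holds and $N\le2n$. With probability at least $1-\delta$, the following hold simultaneously for all submatrices $X=W_{R,Y}$.*

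*(a) If $X$ has term rank $k\ge1$ and defect $c$, then it has rank $k$ and $\sigma_k(X)\ge\Lambda^{-C(1+c)}$.*

*(b) If $Y$ is doubly matched into $R$, the rows of $X$ can be multiplied by numbers in $[\Lambda^{-C},1]$ so that the orthogonal projection onto its column space has all diagonal entries at most $3/5$.*

**Example.** A bidiagonal matrix with unit diagonal and subdiagonal entries in $[2,3]$ has an exponentially small singular value. Thus one matching is not enough.

**Definition 3.** $\mathcal G$ is *expanding* if $|\mathrm{Ch}(T)\setminus T|\ge|T|+1$ for every nonempty $T\subseteq\mathbf L$.

An expanding graph has $N\le2n$. By Hall's theorem, $\mathbf L$ is doubly matched into $\mathbf V\setminus\{i\}$ for every $i$. Expanding graphs may contain cycles, edges into latent variables, and latent variables without observed children.

**Lemma 1.** *Asmp. 1 implies that $\mathcal G$ is expanding.*

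Write $\mathrm{rk}(R)$ for the term rank of $W_{R,\mathbf L}$. For $O\in\mathbf O$, write $\mathrm{rk}(R\mid O)$ for that of $W_{R,\mathbf L\cup\{O\}}$. The defect of such a *query* is the defect of the submatrix.

**Theorem 2.** *Suppose Cond. 1 holds, $\mathcal G$ is expanding, and $c\ge0$. With budget $\Lambda^{C(1+c)}$, one can find $N$ and construct $N$ anonymous labels, one for each row of $W$. One can then answer every query of defect at most $c$ on a set of labels, each in time polynomial in $n$.*

**Intuition.** After the row scaling of Thm. 1(b), the sources split into two groups, each with a diagonally dominant Gram matrix of tensor squares. A product of two quadratic forms then isolates any given source. This is what stable tensor decomposition needs.

## 4 PARTIAL RECOVERY

**§ High-level Overview.** We follow the root-to-leaf order of Li et al. Each latent variable is removed together with a childless observed child. This keeps the defect of every query bounded.

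**Definition 4.** A row set $R$ is *anchored on* $J\subseteq\mathbf L$ if $J$ is doubly matched into $R$ and $W_{R,\mathbf L\setminus J}=0$. For $F$ disjoint from $R$, put

$$\mathrm{rk}_J(F)=\mathrm{rk}(R\cup F)-|J|,\qquad \mathrm{rk}_J(F\mid O)=\mathrm{rk}(R\cup F\mid O)-|J|.$$

We use the second quantity only when the rows in $R$ vanish in column $O$.

**Lemma 2.** *(a) These quantities are the term ranks of $W_{F,\mathbf L\setminus J}$ and $W_{F,(\mathbf L\setminus J)\cup\{O\}}$. The queries have defect at most $|F|$.*

*(b) In an expanding graph, $\mathrm{rk}(\mathbf V\setminus\{i\}\mid O)=m$ if and only if $i=O$ and $O$ is childless. This query has defect at most $1$.*

Part (b) identifies the childless observed variables and their labels.

> **Algorithm 1: Partial recovery.** The input is an optional forbidden label $V_0$. Start with $R=J=\emptyset$. Apply the following rules until neither applies, and return $R$.
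>
> **(a)** Find $i\notin R\cup\{V_0\}$ such that $\mathrm{rk}_J(i)=0$, and $\mathrm{rk}_J(i\mid O)=1$ for exactly one observed $O\notin R$. Declare $i=O$ and add it to $R$.
>
> **(b)** Find a childless observed $O\notin R$ and a label $i\notin R\cup\{O,V_0\}$ such that $\mathrm{rk}_J(i)=\mathrm{rk}_J(O)=\mathrm{rk}_J(i,O)=1$, and $\mathrm{rk}_J(i,O\mid O')=1$ for all observed $O'\notin R\cup\{O\}$. Declare $i$ latent. Add $i$ to $J$, and add $i$ and $O$ to $R$.

**§ Summary.** A run with no forbidden label identifies all labels. A run that forbids a latent variable $L$ returns the complement of $\{L\}\cup\mathrm{De}(L)$.

**Theorem 3.** *Under Cond. 1 and Asmp. 1, the latent variables and the set $\mathrm{De}(L)$ of every $L\in\mathbf L$ can be recovered with budget $\Lambda^C$.*

## 5 FULL IDENTIFICATION

For edges between observed variables, our optimal exponent uses one more assumption.

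**Assumption 3.** For each observed $O$ that has a child, each latent variable has a generalized homologous surrogate outside $\{O\}\cup\mathrm{Ch}(O)$.

**Example.** Asmp. 3 holds if each latent variable has a homologous surrogate with no observed parent. In particular, it follows from Asmp. 1 when there are no edges between observed variables.

**§ High-level Overview.** To find the children of $V$, we anchor all other latent variables using rows that do not involve $V$. A further row then raises the rank exactly when it involves $V$. The pair test below is a rank version of the comparison of two surrogates in Li et al.

> **Algorithm 2: Children of $V$.**
>
> **Latent $V$.** Take $R,J$ from Alg. 1 with $V$ forbidden. While $|J|<m-1$, find distinct $x,y\notin R\cup\{V\}$ with $\mathrm{rk}_J(x)=\mathrm{rk}_J(y)=\mathrm{rk}_J(x,y)=1$ and $\mathrm{rk}_J(x,y,V)=2$. Add them to $R$ and increase $|J|$ by one. Return all $x\notin R\cup\{V\}$ with $\mathrm{rk}_J(x)=1$.
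>
> **Observed $V$ with a child.** Start with $R=J=\emptyset$. While $|J|<m$, find distinct $x,y\notin R$ with $\mathrm{rk}_J(x)=\mathrm{rk}_J(y)=\mathrm{rk}_J(x,y\mid V)=1$. Add them to $R$ and increase $|J|$ by one. Return all $x\notin R\cup\{V\}$ with $\mathrm{rk}_J(x\mid V)=1$.

**Theorem 4.** *Suppose Cond. 1 holds.*

*(a) Under Asmp. 2, the children of all latent variables can be recovered with budget $\Lambda^C$.*

*(b) Under Asmp. 1, the children of all observed variables can be recovered with budget $\Lambda^{C\Delta}$. If Asmp. 3 also holds, budget $\Lambda^C$ suffices.*

*(c) Under Asmps. 2 and 3, for $\eta\in(0,1)$, budget $(\Lambda/\eta)^C$ suffices to recover $\mathcal G$ and to estimate every weight within $\eta$, up to rescaling the latent variables of the output.*

**§ Latent Hierarchies and Cycles.** Thm. 2 does not require surrogates. For bounded degree, it is enough that the true model is the sparsest one in the following sense.

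**Assumption 4.** $\mathcal G$ is expanding, and the following holds almost surely. If $v$ is supported on $\mathbf L\cup\{V\}$, has $v_V\ne0$, and is not a multiple of $e_V$, then $Wv$ has more nonzero entries than $We_V$.

**Example.** Consider a directed forest in which each variable has at most one parent, the leaves are the observed variables, and each latent variable has at least two children. It is expanding. If $v$ has support $T\subseteq\mathbf L$ and $V\in T$, then $Wv$ has at least $|\mathrm{Ch}(V)|+|T|$ nonzero entries. Adding an observed column cancels at most one of them. So Asmp. 4 holds at any depth.

**Theorem 5.** *Under Cond. 1 and Asmp. 4, budget $\Lambda^{C\Delta}$ suffices to recover the zero pattern of $W$, up to permuting its rows and its latent columns. If $\mathcal G$ is acyclic, this determines $\mathcal G$.*

## 6 LOWER BOUNDS

**Theorem 6.** *There are absolute constants $c_0,\Delta_0>0$ such that the following holds whenever $\Delta_0\le\Delta\le n$. Let the weights be independent and uniform on $[-2,-\frac12]\cup[\frac12,2]$, and let the noises be centered unit exponentials. There are two graphs with $n$ observed variables and degrees at most $\Delta$, both satisfying Asmps. 1–3, such that:*

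1. *two specified observed variables have a common latent ancestor in one graph and not in the other;*
2. *any test that is correct with probability at least $2/3$ under each graph needs at least $n^{c_0\log\Delta}$ samples.*

**Intuition.** A variable's surrogates can be confounded by its parents, whose surrogates are confounded in turn. Each layer uses eight times more variables and magnifies the uncertainty by a factor of order $\sqrt\Delta$. At the last layer, this uncertainty hides an edge of constant strength.

The next two results show that the exponent is caused by impurity, and that some restriction on the weights is necessary.

**Proposition 1.** *Suppose Cond. 1 and Asmp. 1 hold, and each latent variable has two childless observed children with no other parent. Then $\mathcal G$ can be recovered with budget $(n\rho/\delta)^C$, for every $\Delta$.*

**Proposition 2.** *With fixed faithful weights of modulus in $[\frac12,3]$ and centered unit exponential noises, the task in Thm. 3 can require $2^{\Omega(n)}$ samples under Asmp. 1, even for $\Delta=3$.*

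## 7 CONCLUSION

Under Cond. 1, learning the latent causal order from homologous surrogates takes $n^{\Theta(\log\Delta)}$ samples in the worst case over graphs, for large $\Delta$. For bounded degree the problem is polynomial at any depth. For dense graphs, giving up pure children has a quasi-polynomial cost.

**Limitations.** The algorithms use cumulants of order at least nine, and the constants in the exponents are large. We make no claim about practical sample sizes and report no experiments. The budget $\Lambda^{C\Delta}$ in Thms. 4(b) and 5 is not shown to be optimal.

## A RELATED WORKS

The closest work is Li et al. (2025), whose guarantees hold in the limit of infinite data. Adams et al. (2021) characterize identifiability through sparsity, and Asmp. 4 follows their idea. Dai et al. (2026) characterize equivalence with latent variables and cycles using matching ranks. Both obtain the mixing matrix from overcomplete ICA. Anandkumar et al. (2013) use a stronger expansion condition to identify latent linear networks.

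Ghoshal & Honorio (2018) and Yu & Honorio (2026) give finite-sample guarantees for graphs over observed variables. Sankararaman et al. (2019) ask whether identifiable linear models are stable for most parameters, and study parameter recovery on known bow-free paths. Tsiamis & Pappas (2021) show that long chains can make linear systems exponentially hard to learn. Prop. 2 is in that spirit.

Goyal et al. (2014) and Bhaskara et al. (2014) give stable overcomplete decompositions when tensor powers of the columns are well conditioned. Their smoothed analyses perturb every entry of the factor matrix, which would destroy a causal graph. Here only the edge weights are random.

Cook (2018) studies singular values under structured variance profiles. Analyzing almost null vectors scale by scale is an established technique (Rudelson & Tikhomirov, 2019; Bhaskara et al., 2024). Row scaling to control leverage goes back to Barthe (1998) and Forster (2002), and a one-sided version appears in Cohen et al. (2015). What Thm. 1(b) adds is the bound on the scaling factors. The maximum cut argument in App. C.2 is the paving argument of Berman et al. (1988).

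## B NOTATIONS

| Notation | Meaning |
|---|---|
| $b,\ \ell$ | $\log(\Delta\rho),\ \log(N/\delta)$ |
| $h(x)$ | $\sum_j\log\max(1,\lvert x_j\rvert)$ |
| $t_+$ | $\max(t,0)$ |
| $K$ | the latent columns $W_{\mathbf V,\mathbf L}$ |
| $X^+,\ \sigma_k(X)$ | pseudoinverse, $k$-th largest singular value |
| $\mathrm{sd}$ | standard deviation |

When $N\le2n$, we have $b\log N+\ell\le C\log\Lambda$. Each of $N,\Delta,\rho,1/\delta$ is at most $\Lambda^C$. Constant multiples of $\delta$ in failure probabilities are absorbed by changing $C$.

## C PROOF

### C.1 IMPORTANT LEMMAS

We use three published results.

**Tensor decomposition** (Bhaskara et al., 2014, Thm. 2.3). Let $\mathcal T=\sum_{i\le N}a_i\otimes a_i'\otimes a_i''$. Suppose the matrices $(a_i)$ and $(a_i')$ have all $N$ singular values in $[1/\kappa,\kappa]$. Suppose the $a_i''$ are unit vectors with $\|a_i''\pm a_j''\|\ge1/\kappa$ for $i\ne j$. Given $\mathcal T$ with entrywise error $\eta/\mathrm{poly}(\kappa,\text{dimension})$, a randomized polynomial-time algorithm returns every summand within $\eta$. Its failure probability can be reduced to $\delta$ by repeating it and keeping an output close to most of the others.

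**Polynomial anticoncentration** (Carbery & Wright, 2001). For a nonzero polynomial $f$ of degree at most $q$ and a standard normal $\gamma$, we have $\mathbb P(|f(\gamma)|\le\eta\|f(\gamma)\|_{L^2})\le C\eta^{1/q}$.

**Projected densities** (Rudelson & Vershynin, 2015, Thm. 1.1). Suppose a vector has independent coordinates with densities at most $1$. Its projection onto any fixed $d$-dimensional subspace has density at most $C^d$, with $C$ absolute.

Call two columns of $W$ *adjacent* if some row is nonzero in both.

**Lemma 3.** *Under Cond. 1(1), with probability at least $1-\delta$, every square submatrix with a perfect matching is invertible, and the following hold for every connected column set $T$.*

*(i) If $T$ is matched into $R$ and $|R|=|T|$, then $\log|\det W_{R,T}|\ge-C(b|T|+\ell)$.*

*(ii) If $J\subseteq T$ is doubly matched into $R$ and $|R|=2|J|$, then every $y\in\mathbb R^T$ satisfies*

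$$6h(y_J)-5h(y)\le3h(W_{R,T}\,y)+C(b|T|+\ell).$$

*Proof.* For any weight $a$ and constant $t$,

$$\mathbb E|a+t|^{-3/4}\le1+8\rho\le9\rho.\tag{1}$$

A determinant is affine in each weight. Its perfect matchings give distinct monomials with coefficients $\pm1$, because the off-diagonal entries of $W$ used by a matching determine that matching. Differentiating in the variables of a monomial of maximal degree therefore gives $\pm1$. Applying (1) to these variables one at a time yields

$$\mathbb E|\det W_{R,T}|^{-3/4}\le(9\rho)^{|T|}.\tag{2}$$

This does not use connectedness, so it also proves invertibility almost surely.

Now let $z\in(\mathbb Z\setminus\{0\})^T$, and let row $r$ be assigned to column $j$. We claim that

$$\mathbb E(1+|W_{r,T}z|)^{-3/4}\le e^{Cb}|z_j|^{-3/4}.$$

If row $r$ has a random entry in a column $j'\in T$ with $|z_{j'}|\ge|z_j|/(2\Delta\rho)$, apply (1) to that entry. Otherwise $r=j$ and $|W_{r,T}z|\ge|z_j|/2$. This proves the claim.

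Different rows are independent, and $\sum_{z\in\mathbb Z\setminus\{0\}}|z|^{-5/4}<10$. Hence

$$\mathbb E\sum_z\ \prod_{j\in J}|z_j|^{3/2}\prod_{j\in T}|z_j|^{-5/4}\prod_{r\in R}(1+|W_{r,T}z|)^{-3/4}\le e^{Cb|T|}.\tag{3}$$

The adjacency graph has degree at most $2\Delta^2$, so it has at most $N(2e\Delta^2)^k$ connected sets of size $k$. Each admits at most $e^{Cbk}$ choices of $J$ and $R$. By Markov's inequality and a union bound, with probability at least $1-\delta$, all the random variables in (2) and (3) are at most $e^{C(b|T|+\ell)}$.

Taking logarithms gives (i), and gives (ii) for $y=z$. For real $y$, round each coordinate away from zero to a nonzero integer. This changes each term of $h(y)$ by at most $\log2$, and each entry of $W_{R,T}y$ by at most $2\Delta\rho$. The resulting errors total at most $Cb|T|$. ∎

Let $p$ be a function on a column set $Y$, with maximum $t^*$ at $j^*$. For $t<t^*$, let $T(t)$ be the connected component of $j^*$ in $\{j\in Y:p_j>t\}$.

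**Lemma 4.** *Let $\alpha,\lambda>0$. If $\sum_{j\in T(t)}(p_j-t)\le\alpha|T(t)|+\lambda$ for all $0\le t<t^*$, then $t^*\le2\lambda+4\alpha(1+\log_2N)$.*

*Proof.* For $0\le t\le t^*-2\lambda$, the sum is at least $2\lambda$, so it is at most $2\alpha|T(t)|$. If also $t\ge4\alpha$, the sum at level $t-4\alpha$ is at least $4\alpha|T(t)|$. Thus $|T(t-4\alpha)|\ge2|T(t)|$. There can be at most $\log_2N$ such doublings. ∎

### C.2 PROOF OF THEORETICAL RESULTS IN SEC. 3

We work on the event of Lem. 3.

**Proof of Theorem 1(a).** The rank is at most the term rank. Matched column sets are the independent sets of a matroid. So a largest doubly matched set $J$ extends to a matched set of size $k$. Deleting the other columns cannot increase $\sigma_k$, so assume $|Y|=k$ and $|Y\setminus J|=c$.

Let $v\ne0$ satisfy $\|Xv\|\le1$, and put $p_j=\log|v_j|$. Fix $0\le t<t^*$, and put $T=T(t)$ and $y=e^{-t}v_T$. If a row $r\in R$ meets $T$, each of its nonzero columns in $Y\setminus T$ has $p_j\le t$. Hence $|W_{r,T}y|\le1+2\Delta\rho$.

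Apply Cramer's rule to the rows matched to $T$. Hadamard's inequality bounds the numerator and Lem. 3(i) bounds the denominator, so

$$t^*-t=\log\|y\|_\infty\le C(b|T|+\ell).$$

Lem. 3(ii), applied to $J\cap T$, gives

$$h(y)-6c(t^*-t)\le6h(y_{J\cap T})-5h(y)\le C(b|T|+\ell).$$

Thus $\sum_{j\in T}(p_j-t)=h(y)\le C(1+c)(b|T|+\ell)$. Lem. 4 yields $\|v\|\le\Lambda^{C(1+c)}$. ∎

**Proof of Theorem 1(b).** *Step 1: the scaling.* Assume $Y\ne\emptyset$. For $\omega\in[0,\infty)^R$, write $e^{-\omega}$ for the corresponding diagonal matrix, and put

$$\Phi(\omega)=\tfrac12\log\det(X^\top e^{-2\omega}X)+\tfrac35\sum_r\omega_r.$$

The double matching gives two invertible square submatrices on disjoint row sets. One of these sets carries at most half of $\sum_r\omega_r$. By Cauchy–Binet, $\Phi(\omega)\ge\text{const}+\frac1{10}\sum_r\omega_r$. So $\Phi$ has a minimizer $\omega$.

Let $Q$ project onto the column space of $e^{-\omega}X$. Since $\partial\Phi/\partial\omega_r=\frac35-Q_{rr}$,

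$$Q_{rr}\le\tfrac35,\quad\text{with equality if }\omega_r>0.\tag{4}$$

It remains to bound $\omega$. Let $v$ be an auxiliary centered Gaussian vector with covariance $(X^\top e^{-2\omega}X)^{-1}$. Then $\mathrm{Cov}(Xv)=e^\omega Qe^\omega$. Put $p_j=\log\mathrm{sd}(v_j)$.

Fix $0\le t<t^*$ and $T=T(t)$. Let $R'$ consist of the $2|T|$ rows assigned to $T$, and put

$$\mu=\sum_{r\in R'}(\omega_r-t)_+,\qquad y=e^{-t}v_T,\qquad \xi=e^{-t}(Xv)_{R'}=W_{R',T}\,y+\zeta .$$

The vector $\zeta$ involves only columns with $p_j\le t$. So $\mathrm{sd}(\zeta_r)\le2\Delta\rho$, and

$$\log\big(1+\mathrm{sd}(\xi_r-\zeta_r)\big)\le(\omega_r-t)_++Cb.\tag{5}$$

*Step 2: bounding $\mu$.* For a random vector $x$, let $H(x)=\frac12\log\det(I+\mathrm{Cov}\,x)$. We use three inequalities:

- $H(x)\le\sum_r\log(1+\mathrm{sd}(x_r))$, by Hadamard's inequality.
- $H(Fx)\le H(x)+\frac12\log\det(I+F^\top F)$. To see this, replace $\mathrm{Cov}\,x$ by the larger matrix $I+\mathrm{Cov}\,x$ and use Sylvester's determinant identity.
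- $H(x+x')\le H(x)+H(x')+\dim x$. This follows from $\mathrm{Cov}(x+x')\preceq2\,\mathrm{Cov}\,x+2\,\mathrm{Cov}\,x'$ and subadditivity of $\log\det(I+\cdot)$ on positive semidefinite matrices.

Split $R'$ into two matchings of $T$. Let $B$ be one that carries at most half of $\mu$. Then

$$\xi=F(\xi_B-\zeta_B)+\zeta,\qquad F=W_{R',T}W_{B,T}^{-1}.$$

Since $F$ contains an identity block, $F^\top F\succeq I$. By Hadamard's inequality and Lem. 3(i),

$$\det(I+F^\top F)\le2^{|T|}\,\frac{\det(W_{R',T}^\top W_{R',T})}{(\det W_{B,T})^2}\le e^{C(b|T|+\ell)}.$$

With (5), the three inequalities give

$$H(\xi)\le\mu/2+C(b|T|+\ell).\tag{6}$$

For a lower bound, let $S=(Q_{R',R'})^{1/2}$, which is a contraction, and let $d_r=e^{\omega_r-t}$. Let $(f_k)$ be an orthonormal eigenbasis of $S\,\mathrm{diag}(d_r^2)\,S$. Since $\sum_r(Sf_k)_r^2\le1$, concavity gives

$$2H(\xi)=\sum_k\log\Big(1+\sum_r(Sf_k)_r^2d_r^2\Big)\ge\sum_{k,r}(Sf_k)_r^2\log(1+d_r^2)=\sum_{r\in R'}Q_{rr}\log(1+d_r^2).$$

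By (4), $H(\xi)\ge3\mu/5$. Comparing with (6), we obtain $\mu\le C(b|T|+\ell)$.

*Step 3: growth.* Apply Lem. 3(ii) with $J=T$ to every realization of $y$, and take expectations over $v$. A standard normal $\gamma$ has $\mathbb E\log|\gamma|>-1$. Using Jensen's inequality and (5),

$$\sum_{j\in T}(p_j-t-1)\le\mathbb Eh(y)\le3\mu+C(b|T|+\ell)\le C(b|T|+\ell).$$

Lem. 4 gives $t^*\le C\log\Lambda$. If $\omega_r>0$, then $\sqrt{3/5}\,e^{\omega_r}=\mathrm{sd}((Xv)_r)\le2\Delta\rho\,e^{t^*}$. Hence $e^{\omega_r}\le\Lambda^C$. ∎

**Proof of Lemma 1.** Choose a homologous surrogate for each member of $T$. They are distinct, because the latent ancestors of a surrogate determine its latent variable. Let $L\in T$ have no descendant in $T$, and take a child of $L$ other than its chosen surrogate. This child is not in $T$. It is not the surrogate of another $L'\in T$, since that would make $L$ an ancestor of $L'$. ∎

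**Proof of Theorem 2.** *Step 1: whitening.* Let $\Omega=\mathrm{diag}(s_i)$. From a first batch of $\Lambda^C$ samples, form the empirical second moment $\hat\Sigma$ of $\mathbf O$. Put $G=\hat\Sigma^{-1/2}$ and $U=GM\Omega$, with columns $u_i$.

By Chebyshev's inequality, with probability at least $1-\delta$, the empirical second moment $\hat\Sigma_z$ of $z$ lies between $I/2$ and $2I$. Since $U\hat\Sigma_zU^\top=I$, the singular values of $U$ lie in $[\frac12,2]$. Also

$$G\mathbf O=Uz,\qquad U\Omega^{-1}W=[\,0\ \ G\,].\tag{7}$$

The row space of $M$ is $\mathcal R=\ker K^\top$. So the linear map $x\mapsto(U^\top)^+\Omega x$ has norm at most $2\rho$, and it sends $x\in\mathcal R$ to a vector whose inner product with $u_j$ is $s_jx_j$.

*Step 2: isolating one source.* Fix $i$, and let $X$ be $K$ without row $i$. Its columns are doubly matched. By Thm. 1(a), there is $x\in\mathcal R$ with $x_i=1$ and $\|x\|\le\Lambda^C$.

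Take $\omega$ and $Q$ from Thm. 1(b), and put $P=I-Q$, so $P_{rr}\ge\frac25$. The vectors $w_r=e^{-\omega}Pe_r$, extended by zero at $i$, lie in $\mathcal R$ and have norm at most $1$.

Partition $\mathbf V\setminus\{i\}$ into $S_1,S_2$ by a maximum cut for the weights $P_{rr'}^2$. The total off-diagonal weight at $r$ is $P_{rr}(1-P_{rr})$, and at most half of it stays in the class of $r$. Moreover,

$$P_{rr}^2-\tfrac12P_{rr}(1-P_{rr})\ge\tfrac1{25}.$$

By diagonal dominance, $(P_{rr'}^2)_{r,r'\in S_a}\succeq I/25$ for $a=1,2$. We can therefore solve $\sum_{r'\in S_a}P_{rr'}^2\beta_{r'}=e^{2\omega_r}x_r^2$, for $r\in S_a$, with $\|\beta\|\le\Lambda^C$. The tensor

$$Z_a=x\otimes x-\sum_{r\in S_a}\beta_r\,w_r\otimes w_r\in\mathcal R^{\otimes2}$$

has diagonal entry $1$ at $i$ and $0$ on $S_a$. So the diagonal of $Z_1\otimes Z_2$ is $e_i$. Apply the map from Step 1 in all four modes and divide by $s_i^4$. This gives a tensor $\Theta_i$ with

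$$\|\Theta_i\|\le\Lambda^C,\qquad\langle\Theta_i,u_j^{\otimes4}\rangle=\mathbf 1\{i=j\}.$$

Consequently the matrix with columns $u_j^{\otimes4}$ has $\sigma_N\ge\Lambda^{-C}$. It also follows that $\|u_i\|\ge\Lambda^{-C}$, and that the unit vectors $\bar u_i=u_i/\|u_i\|$ satisfy $\|\bar u_i\pm\bar u_j\|\ge\Lambda^{-C}$ for $i\neq j$.

*Step 3: estimating the sources.* The order-$k$ cumulant tensor of $Uz$ is $\sum_i\kappa_k(z_i)u_i^{\otimes k}$. Contract $k-9$ of its modes with one standard Gaussian vector $\gamma$, and sum over $9\le k\le q$. The result is

$$\mathcal T=\sum_i\theta_iu_i^{\otimes9},\qquad\theta_i=\sum_{k=9}^q\kappa_k(z_i)\langle\gamma,u_i\rangle^{k-9}.$$

As a polynomial in $\langle\gamma,\bar u_i\rangle$, each $\theta_i$ has a coefficient of modulus at least $\Lambda^{-C}$. By anticoncentration and Markov's inequality, with probability at least $1-\delta$, we have $\|\gamma\|\le\Lambda^C$ and all $|\theta_i|\in[\Lambda^{-C},\Lambda^C]$.

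Empirical cumulant tensors of $Uz$ are the images under $U$ of those of $z$. By the moment bound and Chebyshev's inequality, $(\Lambda/\eta)^C$ fresh samples estimate $\mathcal T$ within any $\eta\in(0,1)$.

The $n^4\times n^5$ flattening of $\mathcal T$ has rank $N$ and $\sigma_N\ge\Lambda^{-C}$, so thresholding finds $N$. Apply tensor decomposition with the factors $u_i^{\otimes4}$, $\theta_i\|u_i\|u_i^{\otimes4}$ and $\bar u_i$. With budget $(\Lambda/\eta)^C$, this gives each $\bar u_i$ within $\eta$, up to sign and order. These vectors are the labels.

*Step 4: ranks.* Let $\bar U=UD^{-1}$ be the matrix just estimated, where $D=\mathrm{diag}(\pm\|u_i\|)$. Put $\bar W=D\Omega^{-1}W$. This multiplies the rows of $W$ by factors of modulus in $[\Lambda^{-C},\Lambda^C]$. By (7), $\bar U\bar W=[\,0\ \ G\,]$. Define

$$\Pi=I-\bar U^+\bar U,\qquad g_O=\bar U^+Ge_O=(I-\Pi)\bar We_O.$$

Then $\Pi$ projects onto the span of the latent columns of $\bar W$. We have $\sigma_n(\bar U)\ge\frac14$, and $\|G\|\le\Lambda^C$ by (7). So $\Pi$ and all $g_O$ can be estimated within $\eta$ with budget $(\Lambda/\eta)^C$.

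The matrices $[\Pi\ \ g_O]$ and $\bar W_{\mathbf V,\mathbf L\cup\{O\}}$ have the same column space. Moreover,

$$\bar W_{\mathbf V,\mathbf L\cup\{O\}}=[\Pi\ \ g_O]\begin{bmatrix}\bar W_{\mathbf V,\mathbf L}&\bar We_O\\0&1\end{bmatrix},$$

and the last factor has norm at most $\Lambda^C$. Consider a query of defect at most $c$. By Thm. 1(a), the rows $R$ of $[\Pi\ \ g_O]$ have rank $\mathrm{rk}(R\mid O)$, and their nonzero singular values are at least $\Lambda^{-C(1+c)}$. The same holds for $\Pi$ and $\mathrm{rk}(R)$. Choose $\eta$ well below this gap and threshold the singular values. ∎

### C.3 PROOF OF THEORETICAL RESULTS IN SEC. 4

**Proof of Lemma 2.** (a) Columns outside $J$ can be matched only into $F$. Any such matching extends by matching $J$ into $R$. The term rank is at most $|J|+|F|$, and $J$ is doubly matched.

(b) The set $\mathbf L$ is doubly matched into $\mathbf V\setminus\{i\}$. If column $O$ is nonzero in a row $r\ne i$, match $O$ to $r$ and match $\mathbf L$ while avoiding $r$. The rank is then $m+1$. Otherwise it is $m$. ∎

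We repeatedly use the following fact. Two nonzero rows have term rank one exactly when both are supported on the same single column.

**Proof of Theorem 3.** We maintain that $R$ contains the parents of its members, that $J=R\cap\mathbf L$, and that $R$ is anchored on $J$.

In rule (a), row $i$ is supported in $R\cup\{O\}$. Its diagonal entry is nonzero, so $i=O$ and $\mathrm{Pa}(O)\subseteq R$.

In rule (b), both rows are nonzero in one latent column $L\notin J$, and both are supported in $R\cup\{L,O\}$. Since $i\ne O$, its diagonal entry forces $i=L$. As $O$ is childless, $\mathrm{Pa}(L)\subseteq R$. Also $\mathrm{Pa}(O)\subseteq R\cup\{L\}$. Assigning both rows to $L$ preserves the invariant.

Let $S=\mathbf V$ if no label is forbidden. If a latent $V_0$ is forbidden, let $S=\mathbf V\setminus(\{V_0\}\cup\mathrm{De}(V_0))$. The invariant gives $R\subseteq S$.

Suppose $R\ne S$ and rule (a) does not apply. Then no observed variable outside $R$ has all its parents in $R$. So a topologically first member $L$ of $S\setminus R$ is latent, and $\mathrm{An}(L)\subseteq R$. Let $O$ be a homologous surrogate of $L$, which is necessarily outside $R$.

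By Def. 1, each observed ancestor of $O$ has all its latent ancestors in $\mathrm{An}(L)$. The first such ancestor outside $R$ would have all its parents in $R$. So there is none, and rule (b) applies to $L$ and $O$. Hence the algorithm stops exactly at $R=S$.

The $m+1$ runs use polynomially many queries of defect at most $2$. Lem. 1 and Thm. 2 finish the proof. ∎

### C.4 PROOF OF THEORETICAL RESULTS IN SEC. 5

**Proof of Theorem 4.** (a) Outside $J$, the only nonzero latent entry of row $V$ is in column $V$. So a pair passes the test exactly when its latent support outside $J$ is one common column $L\ne V$. Adding the pair anchors $R$ on $J\cup\{L\}$.

Such a pair exists while $J\ne\mathbf L\setminus\{V\}$. Indeed, a topologically first missing $L$ is a descendant of $V$ with $\mathrm{An}(L)\subseteq J\cup\{V\}$. The two surrogates supplied by Asmp. 2 pass the test.

At termination, $\mathrm{rk}_J(x)=1$ exactly when $W_{xV}\ne0$, and the rows in $R$ vanish in column $V$. All defects are at most $3$.

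(b) A pair passes the test exactly when it has one common latent column outside $J$, no other such column, and zeros in column $V$. Under Asmp. 3, take a topologically first $L\notin J$. Its own row and the surrogate supplied by Asmp. 3 form such a pair. At termination $J=\mathbf L$, and $\mathrm{rk}_J(x\mid V)=1$ exactly when $W_{xV}\ne0$.

Without Asmp. 3, search all $S\subseteq\mathbf O$ with $|S|\le\Delta+1$. The latent rows match $\mathbf L$ and vanish in column $V$. So $\mathrm{rk}(\mathbf V\setminus S\mid V)=m$ exactly when $S\supseteq\{V\}\cup\mathrm{Ch}(V)$. Deleting $S$ affects at most $\Delta+1$ columns of a double matching, so these queries have defect at most $\Delta+2$.

(c) Let $R$ be the final row set of Alg. 2 for $V$. For a childless observed $V$, take $R=\mathbf V\setminus\{V\}$.

For observed $V$, the column $\bar We_V$ is the unique vector in $g_V+\mathrm{range}\,\Pi$ that vanishes on $R$. For latent $V$, the vector $\bar We_V/\bar W_{VV}$ is the unique vector in $\mathrm{range}\,\Pi$ that vanishes on $R$ and equals $1$ at $V$.

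These linear systems use rows $R$ or $R\cup\{V\}$ of $\Pi$. They have rank $m$ and defect at most $1$, so $\sigma_m\ge\Lambda^{-C}$. Rank-$m$ truncated pseudoinverses solve them with error amplification at most $\Lambda^C$.

Assemble the columns and divide each row by its diagonal entry. The exact result is $EWE^{-1}$, where $E$ is diagonal, with $E_{LL}=\bar W_{LL}$ for latent $L$ and $E_{OO}=1$ for observed $O$. This is the true model with rescaled latent variables. All scale factors have modulus in $[\Lambda^{-C},\Lambda^C]$, so the stated budget suffices. ∎

**Proof of Theorem 5.** For $|S|\le\Delta+1$, let $\mathcal K_S$ consist of the vectors in $\mathrm{range}\,\Pi$ that are supported on $S$. It is the kernel of the matrix obtained by stacking $I-\Pi$ and the rows $\mathbf V\setminus S$ of $\Pi$. These two blocks have orthogonal row spaces. Queries on $\mathbf V\setminus S$ have defect at most $\Delta+2$, so the nonzero singular values are at least $\Lambda^{-C\Delta}$. Hence all $\mathcal K_S$ can be estimated to any fixed inverse power of $\Lambda$ within the budget.

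Asmp. 4 leaves two cases.

1. If $S$ is the support of a latent column $L$, then $\mathcal K_S$ is spanned by that column. Otherwise, adding a small multiple of an independent vector of $\mathcal K_S$ would contradict Asmp. 4.
2. If $S$ is not such a support, then every vector of $\mathcal K_S$ is a combination of latent columns with fewer than $|S|$ nonzero entries.

Process the sets by increasing size. Accept $S$ if $\mathcal K_S$ is not contained in the span of the spaces already accepted. By induction, this accepts exactly the supports of the latent columns.

The test is stable. By Thm. 1(a), the latent columns of $\bar W$ have all singular values in $[\Lambda^{-C},\Lambda^C]$. So the largest distance of a unit vector of $\mathcal K_S$ from the accepted span is either $0$ or at least $\Lambda^{-C}$.

For an observed $O$, the equality $\mathrm{rk}(\mathbf V\setminus S\mid O)=\mathrm{rk}(\mathbf V\setminus S)$ says that some $Wv$ is supported on $S$, where $v$ is supported on $\mathbf L\cup\{O\}$ and $v_O\ne0$. By Asmp. 4, the unique smallest such $S$ is the support of column $O$.

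If $\mathcal G$ is acyclic, the diagonal is the only perfect matching of $W$. It identifies the rows and hence the graph. ∎

### C.5 PROOF OF THEORETICAL RESULTS IN SEC. 6

**Lemma 5.** *Let the noises be centered unit exponentials. Let $W'$ describe an acyclic model with a latent root $V$ and another latent variable $X$. Suppose $W'v=e_X-f$, where $v$ is supported on $\mathbf L$ and $f_V=0$. Adding an edge $V\to X$ of weight $|a|\le2$ changes the law of $\tau$ samples by at most $2\tau\|f\|_1$ in total variation.*

*Proof.* The original mixing matrix satisfies $M'W'v=v_{\mathbf O}=0$. So the new observation is

$$M'(\epsilon+a\epsilon_Ve_X)=M'(\epsilon+a\epsilon_Vf).$$

Condition on $\epsilon_V$. Shifting a unit exponential by $t$ changes its law by at most $|t|$. Sum over coordinates and samples, and use $\mathbb E|\epsilon_V|\le1$. ∎

**Proof of Theorem 6.** Replacing $\Delta$ by $\min(\Delta,\lfloor\sqrt n\rfloor)$ changes only the constants, so assume $\Delta\le\sqrt n$. Put $k=\lfloor(\Delta-1)/8\rfloor$ and $d=\lfloor\log_8(n/4k)\rfloor$. For large $\Delta_0$, we have $d\ge4$ and $d=\Omega(\log n)$.

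*Step 1: the graphs.* Arrange blocks of $k$ latent variables in levels $0,\dots,d$, with one block at level $0$. Give each latent variable three childless observed children, of types $1,2,3$.

Each block $B$ at a level $t<d$ has eight parent blocks of its own at level $t+1$. Every variable in these blocks is a parent of every variable in $B$. Divide the eight blocks into four groups of $2k$ variables. For $a=1,2,3$, every variable in group $a$ is also a parent of every type-$a$ child of $B$.

Add a latent root $V$ with two pure children. There are now at most $4k8^d\le n$ observed variables. Pad with isolated ones to obtain $\mathcal G'$. Fix $X$ at level $0$, and let $\mathcal G$ have the additional edge $V\to X$.

All degrees are at most $8k+1\le\Delta$. The three designated children of a block variable are homologous surrogates, and each of its ancestors is a parent of at most one of them. So both graphs satisfy Asmps. 1–3. An observed child of $V$ and a surrogate of $X$ have a common ancestor only in $\mathcal G$.

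*Step 2: a pseudoinverse bound.* Let $F$ be a $k\times2k$ matrix of independent weights. Flipping the sign of a row preserves its law, and its rows are exchangeable. Therefore $\mathbb E(FF^\top)^{-1}=(\mathbb E\,\chi^{-2})I$, where $\chi$ is the distance from one row to the span of the others.

Given the other rows, $\chi$ is the norm of a projection onto a subspace of dimension $k+1$. The projected density bound gives $\mathbb P(\chi\le t\sqrt k)\le(Ct)^{k+1}$. Integrating, we get $\mathbb E\chi^{-2}\le C/k$. Thus, for fixed $y$,

$$\mathbb E\|F^+y\|^2\le C\|y\|^2/k.\tag{8}$$

*Step 3: the vector $v$.* Set $v=0$ at $V$, on $\mathbf O$, and at level $0$. Suppose $v_B$ has been defined for a block $B$ below level $d$. Let $A_a$ contain the weights from group $a$ to $B$. For $a\le3$, let $F_a$ contain the weights from group $a$ to the type-$a$ children of $B$. Let $D_a$ be the diagonal matrix of weights from $B$ to these children. Define $v$ on the four groups by

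$$v_a=-F_a^+D_av_B\quad(a\le3),\qquad v_4=A_4^+\Big(v_B-\sum_{a\le3}A_av_a-t_B\Big),$$

where $t_B=e_X$ at level $0$ and $t_B=0$ otherwise. Then $W'v$ equals $t_B$ on $B$ and vanishes on the designated children of $B$.

The matrices used at $B$ are independent of each other and of $v_B$. For $a\le3$, we have $\mathbb E\|A_av_a\|^2\le4k\,\mathbb E\|v_a\|^2$. Together with (8), this shows that the restriction $v^{(t)}$ to level $t$ satisfies $\mathbb E\|v^{(t)}\|^2\le(C/k)^t$.

Thus $W'v=e_X-f$, where $f$ is supported on level $d$ and its designated children, and $\|f\|_1\le7\|v^{(d)}\|_1$. For large $k$,

$$\mathbb E\|f\|_1\le7\sqrt{k8^d}\,(C/k)^{d/2}\le7k^{1/2-d/4}\le7k^{-d/8}.$$

Couple the common weights of the two graphs and apply Lem. 5. A test with success probability $2/3$ under both needs total variation at least $1/3$. Hence $\tau\ge k^{d/8}/42\ge n^{c_0\log\Delta}$. ∎

**Proof of Proposition 1.** We may take $\Delta\le N$. Put $\Lambda_0=n\rho/\delta$. Suppose a submatrix of term rank $k$ contains at least $k-2$ rows that each have one nonzero entry, in distinct columns. Then it contains an invertible block triangular $k\times k$ matrix with diagonal blocks of size at most $2$, all but one of which together form a diagonal matrix. Lem. 3(i) with $|T|\le2$ gives

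$$\sigma_k\ge\Lambda_0^{-C}.\tag{9}$$

We replace Step 2 of the proof of Thm. 2. Fix $i$, and assign each latent variable its two pure children. If one of them is $i$, use the latent variable's own row instead. This gives disjoint matched row sets $B_1,B_2$ that avoid $i$, and (9) applies to both. So there are $x_a\in\mathcal R$ supported on $B_a\cup\{i\}$, equal to $1$ at $i$, with norm at most $\Lambda_0^C$. Take $Z_a=x_a\otimes x_a$. The rest of that proof answers every query covered by (9) with budget $\Lambda_0^C$.

The following queries are all covered by (9). Lem. 2(b) finds the childless variables. Two of them, $x$ and $y$, are pure children of the same latent variable exactly when $\mathrm{rk}(x)=\mathrm{rk}(y)=\mathrm{rk}(x,y)=1$ and $\mathrm{rk}(x,y\mid O)=1$ for all other observed $O$.

Let $R$ contain one such child $x_L$ of each $L$. For $x\notin R$, we have $W_{xL}\ne0$ exactly when $\mathrm{rk}((R\setminus\{x_L\})\cup\{x\})=m$. For an observed $O$ with a child, we have $W_{xO}\ne0$ exactly when $\mathrm{rk}(R\cup\{x\}\mid O)=m+1$. This gives the zero pattern of $W$, and its unique perfect matching identifies the rows. ∎

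**Proof of Proposition 2.** Omitting noise terms, let $L_1$ be a root with $O_1=L_1$. For $2\le t\le d$, let

$$L_t=2L_{t-1},\qquad O_t=L_t-2L_{t-1}.$$

Add a latent variable $X=L_d$ and a latent root $V$, each with two pure children of weight $1$. Then $n=d+4$, and Asmp. 1 holds with or without an edge $V\to X$ of weight $1$.

Set $v_{L_t}=-2^{t-d}$, and set $v=0$ elsewhere. Then $W'v=e_X-f$ with $\|f\|_1=2^{2-d}$. Unfaithful weights form a null set, so we can perturb each weight by at most $4^{-d}$ to make both models faithful. This keeps $\|f\|_1=O(2^{-d})$. By Lem. 5, deciding whether $V$ is an ancestor of $X$ requires $\Omega(2^d)$ samples. ∎
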